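\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Pointwise Lipschitz stability for a parametric parabolic control problem with a mixed constraint under a degenerate Legendre condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

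\noindent{\bf Abstract.} {\small Parametric semilinear parabolic control problems with a scalar control and one regular mixed pointwise constraint are considered. The strict Legendre condition is replaced by a growth condition on the Hamiltonian whose modulus $1/\kappa$ may approach zero, with $\kappa$ in a parabolic Kato class. In this setting, positivity of the second variation on the critical cone is equivalent to weighted quadratic growth. It implies that the deviation of every nearby KKT point from the reference one is bounded, at almost every point, in terms of the weighted perturbation and its parabolic Riesz potential. At a local solution the converse holds if the parameter includes a linear tilt of the cost. States and adjoint states obey a Lipschitz estimate in the maximum norm; the condition $\kappa\in L^p$ with $p>(N+2)/2$ is sufficient here, and $p=(N+2)/2$ is not. For bounded $\kappa$, perturbed local solutions exist and the estimate holds in every $L^p$, $1\le p\le\infty$.}

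\medskip
\noindent{\bf Key words.} Solution stability, Pointwise estimates, Degenerate Legendre condition, Kato class, Mixed pointwise constraints.

\noindent{\bf AMS Subject Classifications.} 49K40, 49K20, 35K58

\section{Introduction}

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded domain with $C^2$ boundary $\Gamma$, let $T>0$, and write $z=(x,t)$ for the points of $Q=\Omega\times(0,T)$. Given a parameter $w\in L^\infty(Q;\R^m)$, we look for a control $u\in L^\infty(Q)$ and a state $y$ solving
\begin{align}
&J(y,u,w)=\int_Q L(z,y,u,w)\,dz\to\inf,\label{P1}\\
&y_t+Ay+f(z,y,w)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Gamma\times(0,T),\qquad y(0)=y_0,\label{P2}\\
&g(z,y,u,w)\le0\ \text{ a.e. in }Q.\label{P3}
\end{align}
Here $Ay=-\sum_{i,j}D_j(a_{ij}(x)D_iy)$ and $y_0\in H^1_0(\Omega)\cap L^\infty(\Omega)$. An additive perturbation of the right-hand side of \eqref{P2} is included in $f$. This problem is called $(P(w))$ and its feasible set $\Phi(w)$. We fix $\bar w$ and $(\bar y,\bar u)\in\Phi(\bar w)$, and ask how solutions and multipliers move when $w$ leaves $\bar w$.

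For parabolic problems with control bounds, Malanowski and Tr\"oltzsch \cite{MT} proved Lipschitz continuity in $L^\infty$ under coercivity of the second variation on a subspace. They also showed that their conditions are necessary when the dependence on the parameter is rich enough; see further \cite{Mal,Tro}. Elliptic problems are treated in \cite{AGMR} (mixed constraints) and \cite{QW} (full stability). If solutions are compared only with the reference one, coercivity on a cone is enough. This was shown for nonlinear programs in \cite{DR}, and by Osmolovskii and Veliov for ordinary differential equations, with an extended critical cone and the $L^2$ norm of the control \cite[Theorem 4.1]{JOV}. All these results need uniform quadratic growth in the control. For problems affine in the control, norm estimates are derived in \cite{CDJ,DJV} from assumptions on the joint growth of the first and second variations.

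The closest work is that of Khanh \cite{Kh}, on \eqref{P1}--\eqref{P3} with $N=2,3$. With $\bar e$ the multiplier of \eqref{P3}, it assumes that along the reference point
\begin{equation}\label{old}
|g_u|\ge\gamma_0>0,\qquad L_{uu}+\bar e\,g_{uu}\ge\varrho_0>0\qquad\text{a.e. in }Q,
\end{equation}
and that the second variation is positive on \emph{all} nonzero solutions of the linearized state equation. The conclusions of \cite[Theorem 2.1]{Kh} are quadratic growth and a bound of $L^2$ distances by $C\|w-\bar w\|_{L^\infty}$, for those perturbed local solutions that lie in a small $L^\infty$ ball around $\bar u$.

We weaken each of these three hypotheses and strengthen the conclusion. The bound on $g_u$ is needed only where the constraint is almost active, and positivity only on the critical cone. The constant $\varrho_0$ is replaced by a modulus of growth $1/\kappa(z)$ of the Hamiltonian, where $\kappa$ may be unbounded but lies in a Kato class. Our main result, Theorem \ref{T1}, then gives
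\[
|y-\bar y|\le C\,I(\kappa|w-\bar w|),\qquad |u-\bar u|\le C\kappa\big(|w-\bar w|+I(\kappa|w-\bar w|)\big)\qquad\text{a.e. in }Q,
\]
and the same bounds for the multipliers. Here $I$ is the parabolic Riesz potential of order two. Within the range of values on which the pointwise hypotheses hold, $u-\bar u$ and $w-\bar w$ need to be small only in $L^1$. At a local solution, positivity on the critical cone is also necessary for these estimates if tilts of the cost are admitted.

Unbounded weights arise naturally. The adjoint state vanishes at $t=T$, so the control cost $u^4$ violates \eqref{old} whenever the constraint is inactive near the final time. Example \ref{E1} is of this kind and satisfies our assumptions. We know of no earlier stability theorem under such a weighted condition, and of no pointwise estimate of this type even under \eqref{old}. Under the hypotheses of \cite{Kh} we obtain in addition existence, local uniqueness, and a pointwise estimate between any two perturbed solutions (Theorem \ref{T3}).

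The usual route, as in \cite{MT,Tro}, is to prove an $L^2$ estimate and improve it by parabolic smoothing. That first step is not available for unbounded $\kappa$. We instead prove an estimate for the state and adjoint state in $L^1(\kappa\,dz)$ by compactness, and make it pointwise by a Neumann series. Several tools are borrowed. Kato classes and the ``3G'' inequality come from the theory of Schr\"odinger operators \cite{AS,CFZ,Zh}. Taking the value of a mixed constraint as a new control is a known device; see \cite{MeT}. Our proof of growth separates small and large variations as in \cite{BBS,BS}. For another second-order theory without uniform convexity, with growth in $L^1$, see \cite{WW}.

Section 2 contains the assumptions, results and examples. Section 3 treats the state equation and the potential $I$, and Section 4 the first-order conditions. Section 5 estimates controls and multipliers, Section 6 deals with second-order conditions, and Section 7 completes the proofs.

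\section{Assumptions and statement of the main results}

The norm of $L^p(Q)$ is written $\|\cdot\|_p$. Let $D=\{y\in H_0^1(\Omega):Ay\in L^2(\Omega)\}$ with the graph norm. It equals $H^2(\Omega)\cap H^1_0(\Omega)$ when the $a_{ij}$ are Lipschitz. Put
\[
\cW=H^1(0,T;L^2(\Omega))\cap L^2(0,T;D),\qquad Y=\cW\cap L^\infty(Q).
\]
States are sought in $Y$. The first two assumptions are in force throughout.

\medskip
\noindent{\bf (A1)} The coefficients $a_{ij}=a_{ji}\in L^\infty(\Omega)$ are uniformly elliptic.

\medskip
\noindent{\bf (A2)} Each $\phi\in\{f,L,g\}$ is measurable in $z$ and $C^2$ in $(y,u)$. On bounded sets of $(y,u,w)$, uniformly in $z$, its first and second derivatives in $(y,u)$ are bounded, and $\phi$ and these derivatives are Lipschitz in $(y,u,w)$. Moreover $f_y$ is bounded below, $f(\cdot,0,0)\in L^\infty(Q)$ and $L(\cdot,0,0,0)\in L^1(Q)$.

\begin{definition}
A pair $(\hat y,\hat u)\in\Phi(w)$ is a \emph{locally strong solution} of $(P(w))$ if, for some $\alpha>0$,
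\[
J(y,u,w)\ge J(\hat y,\hat u,w)+\alpha\|u-\hat u\|_2^2
\]
for all $(y,u)\in\Phi(w)$ with $\|u-\hat u\|_\infty$ small. It is a \emph{local solution} if this holds with $\alpha=0$. A \emph{KKT point} of $(P(w))$ is a quadruple $(y,u,\varphi,e)$ with $(y,u)\in\Phi(w)$, $\varphi\in Y$ and $e\in L^\infty(Q)$ such that
\begin{gather}
-\varphi_t+A\varphi+f_y\varphi=-L_y-eg_y,\qquad\varphi(T)=0,\label{adj}\\
L_u-\varphi+eg_u=0,\qquad e\ge0,\qquad eg=0,\label{stat}
\end{gather}
the data being evaluated at $(z,y,u,w)$.
\end{definition}

For $z=(x,t)$ and $\zeta=(\xi,\tau)$ let $d(z,\zeta)=|x-\xi|+|t-\tau|^{1/2}$, and let $B(z,r)$ be the corresponding ball in $Q$. Define
\[
IF(z)=\int_Q\frac{F(\zeta)}{d(z,\zeta)^N}\,d\zeta,\qquad I_rF(z)=\int_{B(z,r)}\frac{F(\zeta)}{d(z,\zeta)^N}\,d\zeta .
\]
The \emph{Kato class} $\cK$ consists of the measurable $\kappa\ge1$ such that
\[
K(r):=\sup_{z\in Q}I_r\kappa(z)\to0\quad\text{as }r\to0 .
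\]
Such a $\kappa$ is integrable and $I\kappa$ is bounded. Summing over dyadic annuli shows that $\kappa\ge1$ belongs to $\cK$ if
\begin{equation}\label{morrey}
\int_{B(z,r)}\kappa\le Cr^{N+\nu}\quad\text{for some }\nu>0\text{ and all }z\in Q,\ 0<r\le1.
\end{equation}
By H\"older's inequality this covers $\kappa\in L^p(Q)$ with $p>(N+2)/2$.

Let $(\bar y,\bar u,\bar\varphi,\bar e)$ be a KKT point of $(P(\bar w))$. We write $\phi[z]$ for the value of $\phi$ at $(z,\bar y(z),\bar u(z),\bar w(z))$, and $\bar g=g[\cdot]$, $\delta y=y-\bar y$, $\delta w=w-\bar w$, and so on. Put
\[
G(z,u)=g(z,\bar y(z),u,\bar w(z)),\qquad H(z,u)=L(z,\bar y(z),u,\bar w(z))-\bar\varphi(z)u .
\]
The next assumptions involve a radius $R>0$, which may be small or large, and the sets
\[
U(z)=\{u\in\R:\ |u-\bar u(z)|\le2R,\ G(z,u)\le0\}.
\]

\noindent{\bf (A3)} There is $\gamma>0$ such that, for a.e. $z$, the set $U(z)$ is an interval and $|g|+|g_u|\ge\gamma$ at all points $(z,\bar y(z),u,w)$ with $|u-\bar u(z)|\le2R$ and $|w-\bar w(z)|\le R$.

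\medskip
\noindent{\bf (A4)} There is $\kappa\in\cK$ such that, for a.e. $z$,
\[
H_u(z,u)(u-\bar u(z))\ge\frac{|u-\bar u(z)|^2}{\kappa(z)}\qquad\text{for all }u\in U(z).
\]

By Lemma \ref{Lunif}, both hold with a small $R$ and a constant $\kappa$ if
\begin{align}
&\essinf_Q\,(|g[z]|+|g_u[z]|)>0,\label{U1}\\
&\essinf_Q\,\max\{L_{uu}[z],\bar e(z)\}>0.\label{U2}
\end{align}
These two conditions follow from \eqref{old}, because $g_{uu}[\cdot]$ is bounded. Condition \eqref{U1} also admits two-sided constraints such as $(u+y)^2\le1$. If $|g_u|$ and $L_{uu}$ have positive lower bounds for all arguments, then (A3) and (A4) hold for every $R$.

Let $L^p_\kappa=L^p(Q,\kappa\,dz)$ and $V=L^2(Q,\kappa^{-1}dz)\subset L^1(Q)$. Let $\eta=Sv$ solve
\[
\eta_t+A\eta+f_y[z]\eta=v,\qquad\eta(0)=0,
\]
with zero boundary values. Lemma \ref{Lpot} shows that $S$ maps $V$ into $L^2_\kappa$. With all derivatives taken at the reference point, set
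\begin{gather*}
a=L_{uu}+\bar eg_{uu},\qquad b=L_{yu}+\bar eg_{yu},\qquad c=L_{yy}+\bar eg_{yy}+\bar\varphi f_{yy},\\
q(\eta,v)=av^2+2b\eta v+c\eta^2,\qquad\ell(\eta,v)=g_y\eta+g_uv,\qquad\cQ(v)=\int_Qq(Sv,v)\,dz.
\end{gather*}
We define a subspace and the \emph{critical cone} by
\[
V_0=\{v\in V:\ell(Sv,v)=0\text{ on }\{\bar e>0\}\},\qquad\cC=\{v\in V_0:\ell(Sv,v)\le0\text{ on }\{\bar g=0\}\}.
\]
By (A3), $U(z)$ is not a single point. Letting $u\to\bar u(z)$ in (A4) therefore gives
\begin{equation}\label{apos}
a\ge1/\kappa>0\quad\text{a.e. on }\{\bar e=0\}.
\end{equation}
Every $v\in V_0$ satisfies $|v|\le C|Sv|$ on $\{\bar e>0\}$. Hence the negative part of $q(Sv,v)$ is integrable, and $\cQ:V_0\to(-\infty,+\infty]$ is well defined.

Finally, $\cN(\eps)$ denotes the set of all $(y,u,\varphi,e,w)$ such that $(y,u,\varphi,e)$ is a KKT point of $(P(w))$ and
\begin{equation}\label{nbhd}
\|\delta u\|_\infty\le R,\qquad\|\delta w\|_\infty\le R,\qquad\|\delta u\|_1+\|\delta w\|_1\le\eps .
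\end{equation}
For small $\eps$, every local solution satisfying \eqref{nbhd} has unique multipliers and so defines an element of $\cN(\eps)$; see Lemma \ref{Lapr}.

\begin{theorem}\label{T1}
Assume (A1)--(A4) and consider the following statements.
\begin{itemize}
\item[(a)] $\cQ(v)>0$ for all $v\in\cC\setminus\{0\}$.
\item[(b)] There are $\alpha,\eps>0$ such that
\[
J(y,u,\bar w)\ge J(\bar y,\bar u,\bar w)+\alpha\int_Q\frac{|\delta u|^2}{\kappa}\,dz
\]
for all $(y,u)\in\Phi(\bar w)$ with $\|\delta u\|_\infty\le R$ and $\|\delta y\|_\infty\le\eps$.
\item[(c)] The pair $(\bar y,\bar u)$ is a local solution of $(P(\bar w))$, and there are $C,\eps>0$ such that every element of $\cN(\eps)$ satisfies, a.e. in $Q$,
\begin{equation}\label{main}
|\delta y|+|\delta\varphi|\le C\,I(\kappa|\delta w|),\qquad|\delta u|+|\delta e|\le C\kappa\big(|\delta w|+I(\kappa|\delta w|)\big).
\end{equation}
\end{itemize}
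Then (a)$\Leftrightarrow$(b)$\Rightarrow$(c). All three are equivalent if the parameter contains a tilt, that is, if $w=(w',\theta)$, $L=L_0(z,y,u,w')-\theta u$, and $f,g$ do not depend on $\theta$.
\end{theorem}

Since $I\kappa$ is bounded, \eqref{main} gives
\begin{equation}\label{norms}
\|\delta y\|_\infty+\|\delta\varphi\|_\infty+\|\delta u\|_p+\|\delta e\|_p\le C\|\delta w\|_\infty\qquad\text{whenever }\kappa\in L^p(Q),
\end{equation}
and $p=1$ is always allowed. If $\kappa\in L^2(Q)$, then $\|\delta y\|_\cW+\|\delta\varphi\|_\cW$ obeys the same bound, by \eqref{apr3}. This contains the estimates of \cite{Kh}.

For the existence of perturbed solutions we add a convexity assumption.

\medskip
\noindent{\bf (A5)} There are $\varrho,r_1>0$ and $p\ge2$ such that, for a.e. $z$ with $\bar e(z)<\varrho$,
\[
\big(L_u(z,y,u_1,w)-L_u(z,y,u_2,w)\big)(u_1-u_2)\ge\varrho|u_1-u_2|^p
\]
whenever $y,u_i,w$ are within distance $r_1$ of $\bar y(z),\bar u(z),\bar w(z)$.

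\begin{theorem}\label{T2}
Assume (A1)--(A5) and (a). For $\|\delta w\|_\infty$ small, $(P(w))$ has a local solution $(y_w,u_w)$ such that $\|u_w-\bar u\|_\infty\to0$ as $\|\delta w\|_\infty\to0$. Together with its multipliers it satisfies \eqref{main}.
\end{theorem}

The third theorem shows that, under \eqref{U1}, quadratic growth alone implies existence and stability.

\begin{theorem}\label{T3}
Assume (A1), (A2), and let $(\bar y,\bar u)\in\Phi(\bar w)$ satisfy \eqref{U1}.
\begin{itemize}
\item[(i)] The pair $(\bar y,\bar u)$ is a locally strong solution if and only if it has multipliers for which \eqref{U2} holds and (a) holds with $V=L^2(Q)$.
\item[(ii)] In that case there are $r_*,s_*,C>0$ with the following property. If $\|\delta w\|_\infty\le s_*$, then $(P(w))$ has a local solution with $\|\delta u\|_\infty\le r_*$. Every such solution has unique multipliers, and every KKT point with $\|\delta u\|_\infty\le r_*$ satisfies \eqref{main} with $\kappa=1$. In particular,
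\begin{equation}\label{Lp}
\|\delta y\|_p+\|\delta u\|_p+\|\delta\varphi\|_p+\|\delta e\|_p\le C\|\delta w\|_p\qquad\text{for all }1\le p\le\infty .
\end{equation}
\item[(iii)] If moreover $\cQ>0$ on $V_0\setminus\{0\}$, the constants can be chosen so that this KKT point is unique. For two such parameters, the differences $\Delta$ of the corresponding quantities then satisfy, a.e. in $Q$,
\[
|\Delta y|+|\Delta\varphi|\le C\,I|\Delta w|,\qquad|\Delta u|+|\Delta e|\le C\big(|\Delta w|+I|\Delta w|\big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
The hypotheses of \cite[Theorem 2.1]{Kh} imply those of part (iii). The $L^\infty$ consequence of (iii) is the counterpart of \cite{MT} for a mixed constraint. The pointwise form says more: at distance $r$ from the support of $\Delta w$ one has $|\Delta u|\le Cr^{-N}\|\Delta w\|_1$. For unbounded $\kappa$ we compare only with the reference point and claim no uniqueness for $w\ne\bar w$.
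\end{remark}

\begin{example}[A quartic control cost]\label{E1}
Let $\Omega$ be the unit ball, $A=-\Delta$, $f=-w$ and $\bar w=0$. Put $\beta=1-|x|^2$, $\tau=T-t$ and $\bar\varphi=\tau\beta(\beta^2+\tau)^{-1/2}$. This function is homogeneous of degree two under $(\beta,\tau)\mapsto(\lambda\beta,\lambda^2\tau)$, so $\bar\varphi_t$ and $D_x^2\bar\varphi$ are bounded. Choose $0<u_0<\sup\bar\varphi^{1/3}$. Let $\bar u=\min\{\bar\varphi^{1/3},u_0\}$, let $\bar y$ be its state, and put $\bar e=\bar\varphi-\bar u^3$. These functions form a KKT point for
\[
L=\tfrac12(y-y_d)^2+\tfrac14u^4,\qquad g=u+y-\bar y-u_0-w,\qquad y_d=\bar y-\bar\varphi_t-\Delta\bar\varphi+\bar e .
\]
Conditions \eqref{old} and \eqref{U2} fail near $t=T$. However, (A3) holds for every $R$, and for $u\le u_0$
\[
H_u(z,u)(u-\bar u)=(u^2+u\bar u+\bar u^2)(u-\bar u)^2-\bar e(u-\bar u)\ge\tfrac34\bar u^2(u-\bar u)^2 .
\]
Since $\sqrt2\,\bar\varphi\ge\min\{\tau,\beta\tau^{1/2}\}$, we may take $\kappa=C(\tau^{-2/3}+\beta^{-2/3}\tau^{-1/3})$, which satisfies \eqref{morrey} with $\nu=2/3$. Also $\cQ(v)=\int_Q((Sv)^2+3\bar u^2v^2)>0$ for $v\ne0$, and (A5) holds with exponent $4$. Thus perturbed solutions exist and satisfy \eqref{norms} for every $p<3/2$.
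\end{example}

\begin{example}[Sharpness]\label{E2}
Let $A=-\Delta$, $f=0$, $y_0=0$, $g=u-1$ and $L=u^2/(2\kappa)-wu$, where $\kappa\ge1$ is any measurable function. At $\bar w=0$ the origin is a KKT point. Assumption (A3) and the inequality in (A4) hold, and $\cQ(v)=\int_Qv^2/\kappa$. For $w=h\one_{\{\kappa\le h^{-1/2}\}}$ with $0<h<1$, the solution is $u=\kappa w$, $y=S(\kappa w)$, and $\|u\|_\infty\le h^{1/2}$. Letting $h\to0$, we see that \eqref{norms} forces $\kappa\in L^p(Q)$ and $S\kappa\in L^\infty(Q)$.

Now fix $z_0\in Q$, put $d=d(\cdot,z_0)$ and take $\kappa=1+d^{-2}/\log(2+1/d)$. Then $\kappa\in L^{(N+2)/2}(Q)$. Near $z_0$ the Dirichlet heat kernel is at least a multiple of $d^{-N}$ on $\{|x_0-\xi|^2\le t_0-\tau\}$, so $S\kappa(z_0)=\infty$. By Fatou's lemma, $S\kappa\notin L^\infty(Q)$. Hence \eqref{norms} fails if $\cK$ is replaced by $L^{(N+2)/2}(Q)$. We do not claim that membership in $\cK$ itself is necessary.
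\end{example}

\begin{example}[Cone and subspace]
Let $A=-\Delta$, $f=-w$, $y_0=0$, $\bar w=0$, $g=-u$ and $L=\frac12u^2+\lambda\one_{\{t>T/2\}}yu$ with $\lambda>0$. At the origin, $V_0=L^2(Q)$ and $\cC=\{v\ge0\}$. Since $S$ preserves signs, $\cQ(v)\ge\|v\|_2^2$ on $\cC$, and Theorem \ref{T3}(ii) applies. Put $v_1=\one_{\{t<T/2\}}$ and $v=v_1-h\one_{\{t>T/2\}}Sv_1$. For small $h>0$ we have $\int_{\{t>T/2\}}vSv<0$, so $\cQ(v)<0$ for large $\lambda$. Positivity conditions on a subspace, as in \cite{Kh,MT}, then fail.
\end{example}

\section{Analysis of the state equation and of the potential}

Below, $C$ denotes constants that do not depend on $z$ or on the perturbed quantities. The number $k\ge1$ is a common bound and Lipschitz constant from (A2) on the bounded range under consideration.

For $\beta\in L^\infty(Q)$ and $F\in L^2(Q)$, the problem $\eta_t+A\eta+\beta\eta=F$, $\eta(0)=0$, has a unique solution in $\cW$. For some $\nu>0$,
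\begin{equation}\label{lin}
\|\eta\|_\cW\le C\|F\|_2,\qquad|\eta|\le C\,I|F|,\qquad\|\eta\|_{C^\nu(\overline Q)}\le C\|F\|_\infty,
\end{equation}
where $C$ depends on $\beta$ only through a bound for $\|\beta\|_\infty$. The first inequality is the energy estimate for a self-adjoint operator, and the third is the H\"older estimate of \cite[Chapter III, \S10]{LSU}. The second follows from the comparison principle and Aronson's bound \cite{Ar}, by which the Green function of $\partial_t+A$ is at most
\[
C(t-\tau)^{-N/2}\exp\Big(-\frac{|x-\xi|^2}{C(t-\tau)}\Big)\le C'd(z,\zeta)^{-N}.
\]
The same facts hold for the backward equation.

The estimates \eqref{lin} remain valid if $\eta\in\cW$, $\eta(0)=0$ and only $|\eta_t+A\eta|\le C(|\eta|+|F|)$ is known. Indeed, such an $\eta$ solves a linear equation with a bounded $\beta$ and a right-hand side dominated by $C|F|$.

As $I$ is bounded on $L^1(Q)$, the solution operators extend to $L^1(Q)$ and keep the bound by $CI|F|$. In particular this applies to $S$ and to its backward counterpart $S^*$. By truncation, $\int_QF_1SF_2=\int_QF_2S^*F_1$ whenever $\int_Q|F_1|\,I|F_2|<\infty$.

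For bounded $u$ and $w$, equation \eqref{P2} has a unique solution in $Y$, with $\|y\|_\infty$ bounded in terms of $\|u\|_\infty$ and $\|w\|_\infty$. This is the standard consequence of truncating $f$ and comparing with sub- and supersolutions that depend on $t$ only. Subtracting two state equations gives, on bounded sets,
\begin{equation}\label{state}
|\Delta y|\le C\,I(|\Delta u|+|\Delta w|).
\end{equation}

\begin{lemma}\label{Lpot}
Let $\kappa\in\cK$.
\begin{itemize}
\item[(i)] The map $F\mapsto I_r(\kappa F)$ has norm at most $K(r)$ on each $L^p_\kappa$, $1\le p\le\infty$. If $|F_n|\le C\kappa$ and $\|F_n\|_1\to0$, then $I|F_n|\to0$ uniformly.
\item[(ii)] For $F\ge0$ and all $r>0$, $I_r(\kappa IF)\le2^{N+1}K(r)IF$.
\item[(iii)] Let $0\le\rho\in L^1_\kappa$ and $0\le F\in L^1(Q)$ satisfy $\rho\le C_0I(\kappa\rho+F)$. Then $\rho\le C(IF+\|\kappa\rho\|_1)$, with $C$ independent of $\rho$ and $F$.
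\item[(iv)] The operators $S$ and $S^*$ are compact from $L^1(Q)$ to $L^1_\kappa$ and from $V$ to $L^2_\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first claim is Schur's test for a symmetric kernel. The second follows from $I|F_n|\le CK(r)+r^{-N}\|F_n\|_1$.

(ii) Fix $z$ and $z'$, and integrate $d(z,\zeta)^{-N}\kappa(\zeta)d(\zeta,z')^{-N}$ over $\zeta\in B(z,r)$. Where $d(\zeta,z')\ge d(z,\zeta)$, we have $d(\zeta,z')\ge d(z,z')/2$. Elsewhere $d(z,\zeta)\ge d(z,z')/2$ and $\zeta\in B(z',r)$. Each part contributes at most $2^NK(r)d(z,z')^{-N}$. Multiply by $F(z')$ and integrate.

(iii) Choose $r$ with $2^{N+1}C_0K(r)\le1/2$. Put $P\rho=C_0I_r(\kappa\rho)$ and $F_0=C_0(IF+r^{-N}\|\kappa\rho\|_1)$. Then $\rho\le P\rho+F_0$, and $PF_0\le F_0/2$ by (i) and (ii). Hence $\rho\le P^n\rho+2F_0$ for all $n$, while $P^n\rho\to0$ in $L^1_\kappa$ by (i).

(iv) The map $F\mapsto S(\kappa\one_{\{\kappa\le\lambda\}}F)$ is compact on $L^\infty(Q)$ by \eqref{lin}. By (i), it converges in operator norm to $F\mapsto S(\kappa F)$ as $\lambda\to\infty$. The same holds for $S^*$. The two limits are adjoint to each other with respect to $\kappa\,dz$, so both are compact on $L^1_\kappa$ by Schauder's theorem. An operator compact on $L^1_\kappa$ and bounded on $L^\infty$ is compact on $L^2_\kappa$, by Krasnosel'skii's theorem \cite{Kr}. Finally, $F\mapsto\kappa F$ maps $L^1_\kappa$ isometrically onto $L^1(Q)$ and $L^2_\kappa$ isometrically onto $V$.
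\end{proof}

For large $r$ we have $I_r=I$, so (i) and (ii) also apply to $I$.

\section{First-order conditions and bounds for Lagrange multipliers}

We first introduce local coordinates in which \eqref{P3} is a bound on the control. Let $(\hat y,\hat u)\in\Phi(\hat w)$ satisfy
\begin{equation}\label{reg}
|\hat g|+|\hat g_u|\ge\hat\gamma>0\quad\text{a.e.},
\end{equation}
where a hat on the data means evaluation at $(z,\hat y,\hat u,\hat w)$. On $Q_a=\{\hat g\ge-\hat\gamma/2\}$ we have $|\hat g_u|\ge\hat\gamma/2$. The scalar implicit function theorem gives $r_0\in(0,\hat\gamma/2)$ and a Carath\'eodory function $\Psi(z,y,s,w)$, defined for $|y-\hat y(z)|,|s|,|w-\hat w(z)|\le r_0$, such that $\Psi(z,\hat y,0,\hat w)=\hat u$ and
\[
g(z,y,\Psi,w)=\hat g(z)+s\quad\text{on }Q_a,\qquad\Psi=\hat u(z)+s\quad\text{on }Q\setminus Q_a .
\]
It has the smoothness described in (A2), and $1/C\le|\Psi_s|\le C$. On $Q_a$ we have $\Psi_s=1/g_u$ and $\Psi_y=-g_y/g_u$. For small $r_0$ we have $g(z,y,\Psi,w)<0$ off $Q_a$. Thus, on all of $Q$, the constraint \eqref{P3} is equivalent to $s\le-\hat g$.

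\begin{lemma}\label{Lchart}
For $(s,w)$ near $(0,\hat w)$ in $L^\infty$, equation \eqref{P2} with $u=\Psi(\cdot,y,s,w)$ has a unique solution $y(s,w)$ near $\hat y$ in $L^\infty(Q)$. Let $u(s,w)$ be the corresponding control and $j(s,w)$ its cost. Define $\varphi=\varphi(s,w)$ and $e=e(s,w)$ by
\begin{equation}\label{chartadj}
-\varphi_t+A\varphi+f_y\varphi=-L_y+(\varphi-L_u)\Psi_y,\quad\varphi(T)=0,\qquad e=(\varphi-L_u)\Psi_s .
\end{equation}
Then $y,u,\varphi,e$, with values in $L^\infty(Q)$, are Lipschitz in $(s,w)$ and $C^1$ in $s$. The function $j$ is Lipschitz in $(s,w)$ and $C^2$ in $s$, and
\begin{equation}\label{grad}
j_s(s,w)\sigma=-\int_Qe(s,w)\,\sigma\,dz .
\end{equation}
If $s\le-\hat g$, the pair $(y,u)$ has multipliers exactly when $e\ge0$ and $e(\hat g+s)=0$, and they are then equal to $(\varphi,e)$.
\end{lemma}

\begin{proof}
Let $S_0$ be the solution operator of $\partial_t+A$. The equation reads
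\[
y-\hat y=S_0\big(\Psi(\cdot,y,s,w)-f(\cdot,y,w)-\hat u+\hat f\big)\quad\text{in }L^\infty(Q).
\]
Its linearization in $y$ is invertible by \eqref{lin}. The implicit function theorem gives $y(s,w)$, Lipschitz in $(s,w)$ and $C^2$ in $s$. The regularity of the other maps follows, since \eqref{chartadj} is linear in $\varphi$.

The derivatives $(\eta,v)$ of $(y,u)$ in a direction $\sigma$ satisfy
\begin{equation}\label{chartlin}
\eta_t+A\eta+(f_y-\Psi_y)\eta=\Psi_s\sigma,\quad\eta(0)=0,\qquad v=\Psi_y\eta+\Psi_s\sigma .
\end{equation}
Testing with $\varphi$ gives $\int_Q(L_y+L_u\Psi_y)\eta=-\int_Q\varphi\Psi_s\sigma$, which proves \eqref{grad}.

On $Q_a$, the formula for $e$ means $eg_u=\varphi-L_u$, and then $(\varphi-L_u)\Psi_y=-eg_y$. Off $Q_a$ we have $\Psi_y=0$ and $\Psi_s=1$, and both systems require $e=0=\varphi-L_u$. This proves the last assertion.
\end{proof}

Every solution of \eqref{P2} with $(u,w)$ close to $(\hat u,\hat w)$ in $L^\infty$ arises in this way: take $s=g(\cdot,y,u,w)-\hat g$ on $Q_a$ and $s=u-\hat u$ elsewhere. The next result is a variant of the multiplier rule of \cite{KK}.

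\begin{proposition}\label{Pkkt}
A local solution satisfying \eqref{reg} has a unique pair of multipliers.
\end{proposition}

\begin{proof}
The point $s=0$ minimizes $j(\cdot,\hat w)$ locally subject to $s\le-\hat g$. By \eqref{grad}, $e(0,\hat w)$ is nonnegative and vanishes where $\hat g<0$. Now apply Lemma \ref{Lchart}.
\end{proof}

\begin{lemma}\label{Lapr}
Assume (A3) and let $\eps$ be small. Every local solution of $(P(w))$ satisfying \eqref{nbhd} has unique multipliers. The set $\cN(\eps)$ is bounded in $L^\infty$, and the difference of any two of its elements satisfies
\begin{align}
|\Delta e|&\le C(|\Delta y|+|\Delta\varphi|+|\Delta u|+|\Delta w|),\label{apr1}\\
|\Delta y|+|\Delta\varphi|&\le C\,I(|\Delta u|+|\Delta w|),\label{apr2}\\
\|\Delta y\|_\cW+\|\Delta\varphi\|_\cW&\le C(\|\Delta u\|_2+\|\Delta w\|_2).\label{apr3}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{state} and Lemma \ref{Lpot}(i), \eqref{nbhd} makes $\|\delta y\|_\infty$ as small as we wish. So $|g|+|g_u|\ge\gamma/2$ along $(y,u,w)$, and Proposition \ref{Pkkt} applies.

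At a KKT point, $|g_u|\ge\gamma/2$ and $e=(\varphi-L_u)/g_u$ wherever $e>0$. Substituting this in \eqref{adj} gives a linear equation with uniformly bounded data. Hence $\varphi$ and $e$ are uniformly bounded.

Subtracting the equations in \eqref{stat} bounds $|\Delta e|\max\{|g_u^1|,|g_u^2|\}$ by the right-hand side of \eqref{apr1}; the superscripts refer to the two points. Where $\Delta e\ne0$, the maximum is at least $\gamma/2$. This proves \eqref{apr1}. It follows that
\[
|-(\Delta\varphi)_t+A\Delta\varphi|\le C(|\Delta\varphi|+|\Delta y|+|\Delta u|+|\Delta w|).
\]
Now \eqref{apr2} and \eqref{apr3} follow from \eqref{lin}, \eqref{state} and Lemma \ref{Lpot}(ii) with $\kappa=1$.
\end{proof}

\section{Stability of controls and Lagrange multipliers}

We first establish, in two situations, the inequality
\begin{equation}\label{scalar}
|\Delta u|+|\Delta e|\le C\kappa X\quad\text{a.e.},\qquad X:=|\Delta y|+|\Delta\varphi|+|\Delta w|.
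\end{equation}
By \eqref{apr1}, only $|\Delta u|$ has to be estimated.

\begin{lemma}\label{Lone}
Assume (A3) and (A4). For small $\eps$, \eqref{scalar} holds for the difference between any element of $\cN(\eps)$ and the reference point.
\end{lemma}

\begin{proof}
Fix $z$ and omit it from the notation. Since $|\delta u|\le R$ and $\kappa\ge1$, we may assume that $X$ is below a small fixed constant and that $|\delta u|>2kX/\gamma$. We treat $u>\bar u$; the other case is symmetric. Note that $|G(u)-g(y,u,w)|\le kX$, so $G(u)\le kX$.

If $G(u)<-kX$, then $u\in U$ and $e=0$. By \eqref{stat}, $|H_u(u)|\le kX$, and (A4) gives $\delta u\le k\kappa X$.

Suppose $|G(u)|\le kX$. By (A3) and the smallness of $X$, we have $|G_u|\ge\gamma/2$ on the interval
\[
[u-2kX/\gamma,\ u+2kX/\gamma]\subset(\bar u,\bar u+2R].
\]
So this interval contains a zero $u'$ of $G$. As $U$ is an interval, $G\le0$ on $[\bar u,u']$, and therefore $G_u(u')>0$. Thus $G_u(u)\ge\gamma/2$ and $g_u(y,u,w)>0$. By \eqref{stat}, $L_u(y,u,w)-\varphi\le0$, whence $H_u(u')\le CX$. Now (A4) gives $u'-\bar u\le C\kappa X$, and the same bound follows for $\delta u$.
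\end{proof}

\begin{lemma}\label{Lunif}
Assume \eqref{U1} and \eqref{U2}. Then (A3)--(A5) hold with a small $R$, a constant $\kappa$ and $p=2$. Moreover, \eqref{scalar} holds for any two KKT points whose controls and parameters are close enough to $\bar u$ and $\bar w$ in $L^\infty$.
\end{lemma}

\begin{proof}
Let $\gamma_1$ and $\varrho_1$ be the infima in \eqref{U1} and \eqref{U2}. For a.e. $z$, on a neighborhood of the reference values whose size does not depend on $z$, either $g\le-\gamma_1/4$ throughout or $|g_u|\ge\gamma_1/4$ throughout. This gives (A3).

If $\bar e(z)>0$ and $u\in U(z)$, then $-g_u[z](u-\bar u)\ge\gamma_1|u-\bar u|$. Hence, for a.e. $z$ and all $u\in U(z)$,
\[
H_u(z,u)(u-\bar u)\ge\Big(\frac{\gamma_1\bar e}{2R}+L_{uu}[z]-2kR\Big)|u-\bar u|^2\ge\frac{\varrho_1}2|u-\bar u|^2,
\]
provided $R$ is small. This is (A4). Where $\bar e<\varrho_1$, we have $L_{uu}\ge\varrho_1/2$ near the reference values, which gives (A5).

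Consider two KKT points as in the statement. By Lemma \ref{Lapr}, all their components are uniformly close to the reference ones. Fix $z$. In the first alternative above, $e^1=e^2=0$. In the second, $g_u$ has a constant sign, and we number the points so that $g_u\cdot(u^1-u^2)\ge0$.

If $e^2>0$, then $g^1\le0=g^2$, which gives $\gamma_1|\Delta u|/4\le kX$. If $e^2=0$, then $\bar e<\varrho_1$, and \eqref{stat} gives
\[
(L_u^1-\varphi^1)(u^1-u^2)\le0=(L_u^2-\varphi^2)(u^1-u^2).
\]
Hence $\varrho_1|\Delta u|/2\le kX$.
\end{proof}

The next lemma turns a failure of stability in $L^1_\kappa$ into a direction on which $\cQ$ is not positive.

\begin{lemma}\label{Lblow}
Assume (A3) and (A4), and let $\eps_n\to0$. For each $n$ take two elements of $\cN(\eps_n)$ whose difference $\Delta_n$ satisfies \eqref{scalar}, with $C$ independent of $n$. Suppose that
\[
h_n:=\|\kappa(|\Delta_ny|+|\Delta_n\varphi|)\|_1>n\|\kappa\Delta_nw\|_1 .
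\]
Then there is $v\in V_0\setminus\{0\}$ with $\cQ(v)\le0$. If the second element is always the reference point, then $v\in\cC$.
\end{lemma}

\begin{proof}
\emph{Step 1: passage to the limit.} Put
\[
(\eta_n,v_n,\psi_n,\mu_n)=\Delta_n(y,u,\varphi,e)/h_n,\qquad\omega_n=|\Delta_nw|/h_n .
\]
We pass to subsequences without relabeling. By Lemma \ref{Lapr}, both elements converge a.e. and boundedly to the reference point. Subtracting the two optimality systems gives
\begin{align*}
\eta_n&=S(v_n+r_n^1),&\psi_n&=-S^*(c\eta_n+bv_n+g_y\mu_n+r_n^2),\\
\psi_n&=b\eta_n+av_n+g_u\mu_n+r_n^3,&\Delta_ng/h_n&=\ell(\eta_n,v_n)+r_n^4 .
\end{align*}
The coefficients are those of the reference point, and
\[
|r_n^i|\le C\omega_n+o_n\,(|\eta_n|+|v_n|+|\psi_n|+|\mu_n|),
\]
with uniformly bounded functions $o_n\to0$ a.e.

By \eqref{scalar}, $v_n$, $\mu_n$ and $r_n^i$ are bounded in $L^1(Q)$. Lemma \ref{Lpot}(iv) gives $(\eta_n,\psi_n)\to(\eta,\psi)$ in $L^1_\kappa$, and $\rho=|\eta|+|\psi|$ satisfies $\|\kappa\rho\|_1=1$. Also $\omega_n\to0$ in $L^1_\kappa$. We may assume that these three sequences converge a.e. and have a common majorant in $L^1_\kappa$. Then $v_n$ and $\mu_n$ have an integrable majorant, so $r_n^i\to0$ a.e. and in $L^1(Q)$. By the Dunford--Pettis theorem, $(v_n,\mu_n)\rightharpoonup(v,\mu)$ in $L^1(Q)$.

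By Fatou's lemma, the weak limit of a dominated sequence lies a.e. between its pointwise lower and upper limits. We use this fact here and in Step 2. We obtain $|v|+|\mu|\le C\kappa\rho$ and
\begin{equation}\label{limsys}
\eta=Sv,\qquad\psi=-S^*(c\eta+bv+g_y\mu),\qquad\psi=b\eta+av+g_u\mu .
\end{equation}
Thus $\rho\le CI(\kappa\rho)$, and $\rho$ is bounded by Lemma \ref{Lpot}(iii). Hence $|v|+|\mu|\le C\kappa$ and $v\in V$.

\emph{Step 2: signs.} Write $\ell=\ell(\eta,v)$ and $\ell_n=\ell(\eta_n,v_n)$. If $\bar g(z)<0$, then $\mu_n(z)=0$ for large $n$, so $\mu=0$ on $\{\bar g<0\}$. If $\bar e(z)>0$, then $\Delta_ng(z)=0$ for large $n$, so $\ell=0$ on $\{\bar e>0\}$. Thus $v\in V_0$.

On the remaining set $\{\bar g=\bar e=0\}$ we have $a>0$, $g_u\ne0$ and
\[
a\ell_n+g_u^2\mu_n\to\pi:=g_u(\psi-b\eta)+ag_y\eta\quad\text{a.e.}
\]
Complementarity gives $\Delta_ne\,\Delta_ng\ge0$. So every cluster point $(\ell',\mu')$ of $(\ell_n(z),\mu_n(z))$ has $\ell'\mu'\ge0$, and both $a\ell'$ and $g_u^2\mu'$ lie between $0$ and $\pi(z)$. The same is then true of $a\ell$ and $g_u^2\mu$. We conclude that $\mu\ell\ge0$ a.e. in $Q$.

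If the second element is the reference point, then $\Delta_ng\le0$ on $\{\bar g=0\}$. Hence $\ell\le0$ there and $v\in\cC$.

\emph{Step 3: conclusion.} The last equation in \eqref{limsys} gives
\[
q(\eta,v)+\mu\ell=\psi v+(c\eta+bv+g_y\mu)\eta .
\]
The right-hand side is integrable, and its integral vanishes by the first two equations. Therefore $\cQ(v)\le0$.

If $v=0$, then $\eta=0$ and $\psi=g_u\mu$. Since $\mu=0$ on $\{\bar g<0\}$, this gives $|\mu|\le|\psi|/\gamma$. So $\psi$ solves a homogeneous backward equation with a bounded coefficient, and $\psi=0$. This contradicts $\|\kappa\rho\|_1=1$.
\end{proof}

\section{Second-order conditions for the unperturbed problem}

In this section $w=\bar w$ is omitted from the notation. For any solution $(y,u)$ of \eqref{P2}, test the difference of the state equations with $\bar\varphi$ and use \eqref{adj}. This gives $J(y,u)-J(\bar y,\bar u)=\int_QE\,dz$, where
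\[
E=L(z,y,u)-L[z]+\bar\varphi\,(f(z,y)-f[z]-\delta u)-(L_y[z]+\bar\varphi f_y[z]+\bar eg_y[z])\,\delta y .
\]
By \eqref{stat} and Taylor's formula,
\begin{equation}\label{taylor}
E=-\bar e\,g(z,y,u)+\tfrac12q(\delta y,\delta u)+O(|\delta y|^3+|\delta u|^3).
\end{equation}
Where $\kappa$ is large, the cubic term is not controlled by the quadratic one. There we use the following bound.

\begin{lemma}\label{Llow}
Assume (A3) and (A4). If $(y,u)$ is feasible, $\|\delta u\|_\infty\le R$ and $\|\delta y\|_\infty$ is small, then
\begin{equation}\label{low}
E\ge\frac{|\delta u|^2}{4\kappa}-C\kappa|\delta y|^2\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
Fix $z$ and put $Z=|\delta y|(|\delta y|+|\delta u|)$. We claim that there is $u'\in U$ with
\begin{equation}\label{shift}
|u-u'|\le C|\delta y|,\qquad\bar e\,|G(u')-g(y,u)|\le CZ .
\end{equation}
To meet the first requirement, take $u'=u$ if $G(u)\le0$. Otherwise $0<G(u)\le k|\delta y|$, and we take a nearby zero of $G$, as in Lemma \ref{Lone}. The second requirement then holds if $\bar e=0$, or if $|\delta u|$ exceeds a small fixed constant. In the remaining case $|G_u|\ge\gamma/2$ near $u$, and we choose instead the nearby $u'$ with $G(u')=g(y,u)\le0$. This proves \eqref{shift}.

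Using $H_u(\bar u)=-\bar eg_u[z]$, we obtain
\begin{align*}
E&=H(u)-H(\bar u)-\bar eg_y[z]\delta y+O(Z)\\
&=H(u')-H(\bar u)-\bar e\big(g_u[z](u-u')+g_y[z]\delta y\big)+O(Z)\\
&=H(u')-H(\bar u)-\bar e\big(g(y,u)-G(u')\big)+O(Z).
\end{align*}
Integrating (A4) gives $H(u')-H(\bar u)\ge|u'-\bar u|^2/(2\kappa)$. With \eqref{shift} we get $E\ge|\delta u|^2/(2\kappa)-CZ$, and Young's inequality yields \eqref{low}.
\end{proof}

\begin{proposition}\label{Psuf}
Under (A3) and (A4), (a) implies (b).
\end{proposition}

\begin{proof}
If (b) fails, there are feasible $(y_n,u_n)$ with $\|\delta u_n\|_\infty\le R$, $\|\delta y_n\|_\infty\to0$ and
\begin{equation}\label{contra}
\int_QE_n<h_n^2/n,\qquad h_n:=\|\delta u_n\|_V>0 .
\end{equation}
By \eqref{low}, $h_n\to0$. Put $(\eta_n,v_n)=(\delta y_n,\delta u_n)/h_n$. We may assume that $v_n\rightharpoonup v$ in $V$. By \eqref{state} and Lemma \ref{Lpot}(i), $\eta_n$ is bounded in $L^2_\kappa$. Also $\eta_n=S(v_n+r_n)$ with $|r_n|\le C\|\delta y_n\|_\infty|\eta_n|$. Hence $\eta_n\to\eta=Sv$ in $L^2_\kappa$. From \eqref{low} and \eqref{contra} we get $1/4\le C\int_Q\kappa\eta^2$, so $v\ne0$.

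Fix $\lambda>1$ and put
\[
Q_\lambda=\{\kappa\le\lambda\}\setminus\{0<\bar e<1/\lambda\},\qquad P_\lambda=Q_\lambda\cap\{\bar e>0\},\qquad g_n=g(\cdot,y_n,u_n)\le0 .
\]
Then $v_n\rightharpoonup v$ in $L^2(Q_\lambda)$. On $\{\bar g=0\}$,
\begin{equation}\label{gn}
g_n/h_n=\ell(\eta_n,v_n)+O\big((|\delta y_n|+|\delta u_n|)(|\eta_n|+|v_n|)\big),
\end{equation}
and the remainder is $O(h_n)$ in $L^1(Q_\lambda)$. Thus $\ell(\eta,v)\le0$ on $Q_\lambda\cap\{\bar g=0\}$. In \eqref{contra}, use \eqref{taylor} on $Q_\lambda$ and \eqref{low} on its complement. This gives
\begin{equation}\label{gsmall}
\int_{P_\lambda}|g_n|\le C_\lambda h_n^2 .
\end{equation}
So $\ell(\eta,v)=0$ on $P_\lambda$. The sets $Q_\lambda$ exhaust $Q$ up to a null set, and therefore $v\in\cC$.

Let $\chi_n$ be the indicator function of $Q_\lambda\cap\{|\delta u_n|\le h_n^{1/2}\}$. The rest of $Q_\lambda$ has measure at most $\lambda h_n$. Hence $\chi_nv_n\rightharpoonup v$ and $\chi_n\eta_n\to\eta$ in $L^2(Q_\lambda)$. On $P_\lambda$ we have $\chi_ng_n\to0$ uniformly, so \eqref{gsmall} gives $\chi_ng_n/h_n\to0$ in $L^2(P_\lambda)$. By \eqref{gn} and $|g_u|\ge\gamma$, the convergence $\chi_nv_n\to v$ is strong in $L^2(P_\lambda)$. On $Q_\lambda\setminus P_\lambda$ we have $a>0$. Consequently
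\[
\liminf_n\int_Q\chi_nq(\eta_n,v_n)\ge\int_{Q_\lambda}q(\eta,v).
\]
Now use \eqref{taylor} where $\chi_n=1$ and \eqref{low} where $\chi_n=0$. Dividing \eqref{contra} by $h_n^2$, we find
\[
0\ge\frac12\int_{Q_\lambda}q(\eta,v)-C\int_{Q\setminus Q_\lambda}\kappa\eta^2 .
\]
Letting $\lambda\to\infty$ gives $\cQ(v)\le0$, contrary to (a).
\end{proof}

For the converse we use the coordinates of Section 4, centered at the reference point. Let $(\eta^\sigma,v^\sigma)$ be given by \eqref{chartlin} at $s=0$. By \eqref{lin} and Lemma \ref{Lpot}(i), $\sigma\mapsto\eta^\sigma$ extends to a bounded map from $V$ to $L^2_\kappa$, and $\eta^\sigma=Sv^\sigma$. The map $\sigma\mapsto v^\sigma$ is an isomorphism of $V$, with inverse $v\mapsto(v-\Psi_ySv)/\Psi_s$. On $Q_a$ we have $\sigma=\ell(\eta^\sigma,v^\sigma)$. Hence $v^\sigma\in\cC$ if and only if
\begin{equation}\label{cone}
\sigma\le0\ \text{ on }\{\bar g=0\},\qquad\sigma=0\ \text{ on }\{\bar e>0\}.
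\end{equation}
Expanding $q$ gives
\begin{equation}\label{split}
\cQ(v^\sigma)=\int_Qa\Psi_s^2\sigma^2+\int_Q\sigma B\sigma,
\end{equation}
where $B$ is a bounded symmetric operator from $V$ to its dual $L^2_\kappa$. For $\sigma$ as in \eqref{cone} we define the truncation
\[
\sigma_\lambda=\sigma\ \text{ on }\{|\sigma|\le\lambda\}\setminus\{-1/\lambda<\bar g<0\},\qquad\sigma_\lambda=0\ \text{ elsewhere}.
\]
Then $\sigma_\lambda\to\sigma$ in $V$ as $\lambda\to\infty$, and $h\sigma_\lambda\le-\bar g$ for small $h>0$.

\begin{proposition}\label{Pnec}
Assume (A3) and (A4), and let $\alpha\ge0$. Suppose that $J(y,u)\ge J(\bar y,\bar u)+\alpha\|\delta u\|_V^2$ for all feasible pairs with $\|\delta u\|_\infty$ small. Then $\cQ(v)\ge2\alpha\|v\|_V^2$ on $\cC$.
\end{proposition}

\begin{proof}
Let $v=v^\sigma\in\cC$. For small $h>0$, the pair with coordinate $s=h\sigma_\lambda$ is feasible and satisfies $\bar e\,g(\cdot,y,u)=0$. Integrate \eqref{taylor}, divide by $h^2$ and let $h\to0$. This gives $\cQ(v^{\sigma_\lambda})\ge2\alpha\|v^{\sigma_\lambda}\|_V^2$. As $\lambda\to\infty$, the first integral in \eqref{split} converges monotonically by \eqref{apos}, and the second converges by continuity of $B$.
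\end{proof}

\begin{lemma}\label{Lleg}
A locally strong solution satisfying \eqref{U1} satisfies \eqref{U2}.
\end{lemma}

\begin{proof}
Multipliers exist by Proposition \ref{Pkkt}. Suppose that $\{L_{uu}[z]<\varrho,\ \bar e<\varrho\}$ has positive measure for each $\varrho\in(0,1)$. Fix $\varrho$ and a small $h>0$. Take a subset $P$ of positive measure, and the feasible pair with coordinate $s=-h\one_P$. Then
\[
|\delta u|\le C(|\delta y|+|s|),\qquad|s|\le C(|\delta y|+|\delta u|),\qquad|\delta y|\le ChI\one_P .
\]
By Lemma \ref{Lpot}(i), $\|\delta y\|_2^2\le C\|I\one_P\|_\infty\|I\one_P\|_1=o(|P|)$ as $|P|\to0$. On $P$ we have $a\le C\varrho$, and $-\bar e\,g(\cdot,y,u)=\bar eh\one_P$. Quadratic growth and \eqref{taylor} yield
\[
h^2|P|\le C(\varrho h+\varrho h^2+h^3)|P|+o(|P|).
\]
Divide by $|P|$, let $|P|\to0$ and then $\varrho\to0$. We get $h^2\le Ch^3$, which is false for small $h$.
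\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{T1}]
Propositions \ref{Psuf} and \ref{Pnec}, together with \eqref{state}, show that (a) and (b) are equivalent and imply local optimality.

\emph{(a) implies (c).} Put $\rho=|\delta y|+|\delta\varphi|$. There are $C,\eps>0$ such that
\[
\|\kappa\rho\|_1\le C\|\kappa\,\delta w\|_1\quad\text{on }\cN(\eps),
\]
since otherwise Lemmas \ref{Lone} and \ref{Lblow} would contradict (a). By \eqref{apr2} and \eqref{scalar}, $\rho\le CI(\kappa\rho+\kappa|\delta w|)$. Lemma \ref{Lpot}(iii) gives
\[
\rho\le C\big(I(\kappa|\delta w|)+\|\kappa\,\delta w\|_1\big)\le C\,I(\kappa|\delta w|),
\]
because $d$ is bounded on $Q\times Q$. Inserting this in \eqref{scalar} proves \eqref{main}.

\emph{(c) implies (a) when there is a tilt.} By Proposition \ref{Pnec}, $\cQ\ge0$ on $\cC$. Let $v^\sigma\in\cC$ satisfy $\cQ(v^\sigma)=0$. We must show that $\sigma=0$.

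Put $M=a\Psi_s^2+B$ and $\mu=-M\sigma$. The function $\sigma$ minimizes \eqref{split} on the cone \eqref{cone}. So $\int_Q\mu\sigma'\le0$ for every bounded $\sigma'$ such that $\sigma+h\sigma'$ stays in this cone for small $h>0$. We may take any $\sigma'\le0$ supported in $\{\bar e=0\}$, and any $\sigma'$ supported in $\{\bar g<0\}$ or in $\{\sigma<-1/\lambda\}$. It follows that
\begin{equation}\label{mu}
\mu\ge0\ \text{ on }\{\bar e=0\},\qquad\mu=0\ \text{ on }\{\bar g<0\}\cup\{\sigma\ne0\}.
\end{equation}
In particular $a\Psi_s^2\sigma=-\one_{\{\sigma\ne0\}}B\sigma\in L^2_\kappa$. Hence $\mu\in L^2_\kappa$ and $M\sigma_\lambda\to-\mu$ in $L^2_\kappa$.

Write $e(s)=e(s,\bar w)$. For every bounded $\sigma'$, \eqref{taylor} gives $j_{ss}(0,\bar w)(\sigma',\sigma')=\int_Q\sigma'M\sigma'$. By \eqref{grad} and polarization, $e'(0)\sigma'=-M\sigma'$. Fix $\lambda$, and for small $h>0$ set
\[
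s=h\sigma_\lambda,\qquad\mu_\lambda=\mu\one_{\{|\mu|\le\lambda\}},\qquad\tilde e=\max\{\bar e+h\mu_\lambda,0\}.
\]
By \eqref{cone} and \eqref{mu}, $\tilde e(\bar g+s)=0$. Also $(\tilde e-\bar e)/h\to\mu_\lambda$ a.e. and boundedly. Thus $\|\tilde e-e(s)\|_\infty=O(h)$ and
\begin{equation}\label{resid}
(\tilde e-e(s))/h\to\mu_\lambda+M\sigma_\lambda\quad\text{in }L^2_\kappa\text{ as }h\to0 .
\end{equation}

We now choose the tilt so that $\tilde e$ becomes the multiplier. Evaluate all coefficients at the pair with coordinate $s$. Put $F=(\tilde e-e(s))/\Psi_s$, solve
\[
-\chi_t+A\chi+f_y\chi=\Psi_yF,\qquad\chi(T)=0,
\]
and let $\theta=F-\chi$ and $w=\bar w+(0,\theta)$. The tilt changes neither $y$ nor $u$. By \eqref{chartadj}, $\varphi(s,w)=\varphi(s,\bar w)+\chi$ and $e(s,w)=\tilde e$. Lemma \ref{Lchart} shows that we have a KKT point of $(P(w))$. It belongs to $\cN(\eps)$ for small $h$, since $|\theta|\le|F|+CI|F|$.

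From \eqref{main} and Lemma \ref{Lpot}(i),
\[
\|\delta y\|_{L^2_\kappa}\le C\|\theta\|_{L^2_\kappa}\le C\|\tilde e-e(s)\|_{L^2_\kappa},
\]
with $C$ independent of $h$ and $\lambda$. Dividing by $h$ and using \eqref{resid}, we get
\[
\|\eta^{\sigma_\lambda}\|_{L^2_\kappa}\le C\|\mu_\lambda+M\sigma_\lambda\|_{L^2_\kappa}.
\]
Letting $\lambda\to\infty$ gives $\eta^\sigma=0$. Then $0=\cQ(v^\sigma)=\int_Qa\Psi_s^2\sigma^2$, and $\sigma=0$ by \eqref{apos} and \eqref{cone}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We use the coordinates centered at the reference point. Since $L$ need not be convex in $u$ on $Q_+=\{\bar e\ge\varrho\}$, we first keep the constraint active there. Fix a small $r>0$ and put
\[
\mathcal S=\{s\in L^\infty(Q):\ |s|\le r,\ s\le-\bar g,\ s=0\text{ on }Q_+\}.
\]

\emph{Step 1: $j(\cdot,w)$ attains its minimum on $\mathcal S$ if $\|\delta w\|_\infty\le r$.} Along a subsequence of a minimizing sequence, $u_n\to u$ weakly$^*$ in $L^\infty(Q)$. By the H\"older estimate in \eqref{lin}, applied to $y_n-\bar y$, we may also assume that $y_n\to y$ uniformly. Then $y$ is the state of $u$. Membership of $s_n$ in $\mathcal S$ means that $u_n(z)$ lies in an interval with endpoints $\Psi(z,y_n(z),s^\pm(z),w(z))$, where $s^\pm$ are the pointwise bounds defining $\mathcal S$. These endpoints converge uniformly. Hence $(y,u)$ has a coordinate $s\in\mathcal S$, and $u_n\to u$ uniformly on $Q_+$. Off $Q_+$, $L$ is convex in $u$ by (A5). So $J(y,u,w)\le\liminf J(y_n,u_n,w)$.

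Let $s_w$ be a minimizer, and let $y_w,u_w,\varphi_w,e_w$ be the functions of Lemma \ref{Lchart} at $(s_w,w)$.

\emph{Step 2: $\|s_w\|_\infty\to0$ as $\|\delta w\|_\infty\to0$.} Since $0\in\mathcal S$ and $j$ is Lipschitz,
\[
j(s_w,\bar w)\le j(0,\bar w)+C\|\delta w\|_\infty .
\]
By (b), $u(s_w,\bar w)\to\bar u$ in $V$, and so $u_w\to\bar u$ in $L^1(Q)$. Hence $y_w\to\bar y$ uniformly and $s_w\to0$ in $L^1(Q)$. The data of \eqref{chartadj} are bounded and converge in $L^1(Q)$. By \eqref{lin} and Lemma \ref{Lpot}(i), $\varphi_w\to\bar\varphi$ uniformly.

Replacing $s_w$ by zero on any measurable set keeps it in the convex set $\mathcal S$. So \eqref{grad} gives $e_ws_w\ge0$ a.e. Also $\bar es_w\le0$. Put $\tilde u=\Psi(\cdot,\bar y,s_w,\bar w)$. Then $\tilde u-\bar u$ has the sign of $\Psi_ss_w$, and the two inequalities become
\[
\big(L_u(z,y_w,u_w,w)-\varphi_w\big)(\tilde u-\bar u)\le0\le\big(L_u[z]-\bar\varphi\big)(\tilde u-\bar u).
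\]
Since $\|\tilde u-u_w\|_\infty\to0$, (A5) gives $\varrho|\tilde u-\bar u|^p\le o(1)$ uniformly off $Q_+$. As $|s_w|\le C|\tilde u-\bar u|$ and $s_w=0$ on $Q_+$, the claim follows.

\emph{Step 3: local optimality.} Let $w$ be close to $\bar w$, and let $s\le-\bar g$ be close to $s_w$ in $L^\infty(Q)$. Then $s'=s\one_{Q\setminus Q_+}$ belongs to $\mathcal S$. On $Q_+$ we have $s\le0$, and $e(\cdot,w)\ge\varrho/2$ along the segment from $s'$ to $s$. By \eqref{grad},
\[
j(s,w)\ge j(s',w)\ge j(s_w,w).
\]
Thus $(y_w,u_w)$ is a local solution. By Step 2, Lemma \ref{Lapr} and Theorem \ref{T1} apply to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) A locally strong solution has multipliers and satisfies \eqref{U2}, by Proposition \ref{Pkkt} and Lemma \ref{Lleg}. By Lemma \ref{Lunif}, (A3)--(A5) then hold with a constant $\kappa$, so that $V=L^2(Q)$. Proposition \ref{Pnec} gives (a). The converse follows from Lemma \ref{Lunif} and Proposition \ref{Psuf}.

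(ii) Choose $r_*$ and $s_*$ so small that \eqref{nbhd} holds with the $\eps$ of Theorem \ref{T1} and Lemma \ref{Lapr}. Then decrease $s_*$ so that the solution given by Theorem \ref{T2} satisfies $\|\delta u\|_\infty\le r_*$. Estimate \eqref{Lp} follows from \eqref{main} and Lemma \ref{Lpot}(i).

(iii) By Lemma \ref{Lunif}, \eqref{scalar} holds for any two of the KKT points in question. Put $\rho=|\Delta y|+|\Delta\varphi|$. For $r_*$ and $s_*$ small enough we have $\|\rho\|_1\le C\|\Delta w\|_1$, since otherwise Lemma \ref{Lblow} would give $v\in V_0\setminus\{0\}$ with $\cQ(v)\le0$. By \eqref{apr2} and \eqref{scalar}, $\rho\le CI(\rho+|\Delta w|)$. Lemma \ref{Lpot}(iii) yields $\rho\le CI|\Delta w|$, and \eqref{scalar} gives the bound for $\Delta u$ and $\Delta e$. Taking $\Delta w=0$ proves uniqueness. Existence is retained by decreasing $s_*$ once more.
\end{proof}

\end{document}
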